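\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}

\begin{center}
{\Large\textbf{On Unbiased Estimation for a Singular Continuum Limit:\\[1mm] The $\Phi^4_3$ Measure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

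\begin{abstract}
We study Monte Carlo estimation of expectations under the $\Phi^4_3$ measure on the unit torus. This measure is a limit of renormalized lattice distributions and is singular with respect to the Gaussian free field. Fix any positive coupling constant, any mass, any polynomially bounded function of finitely many Fourier coefficients, and any $q\geq 2$. We construct an estimator which is exactly unbiased for the continuum expectation, and whose value and cost, counted in real-number operations, both have finite $q$th moments. A root mean square error $\varepsilon$ is therefore reached at the canonical expected cost $\cO(\varepsilon^{-2})$. The estimator randomizes a continuous scale parameter and differentiates the expectation along an approximate renormalization group flow. Its increments can be made to decay at any polynomial rate without raising the exponent in their cost. The constants are very large, so this is a complexity result and not yet a practical method.

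\medskip\noindent\textbf{Key words:} Unbiased Estimation; Lattice Field Theory; Renormalization Group.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure given as the limit of discretizations $\pi_l$ with mesh width $\Delta_l=2^{-l}$, and suppose that an expectation $\pi(\varphi)$ is required. Heng, Jasra, Law and Tarakanov \cite{hjlt} showed how to estimate it without bias, by randomizing the level as in \cite{mcl,rhee} and coupling Markov chains as in \cite{jacob}. Their theory treats a compact state space on which $\pi_l\to\pi$ in total variation. It gives finite variance together with finite expected cost if $\omega<2\beta$, where the increment at level $l$ has cost $\Delta_l^{-\omega}$ and second moment $\Delta_l^{2\beta}$. These conditions are designed for Bayesian inverse problems, in which only a likelihood is discretized. They leave open the models whose dimension grows with $l$ and whose limit has no density with respect to the natural reference measure.

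The standard example is the $\Phi^4_3$ measure of Euclidean quantum field theory \cite{gj,park,gh}. It is defined by lattice distributions with a diverging parameter, and it is singular with respect to the Gaussian free field \cite{bg}. It also appears to violate $\omega<2\beta$ for every coupling of the levels. A lattice field has $\Delta_l^{-3}$ components, so $\omega\geq3$, while perturbative calculations such as those in \cite{am} predict a bias of order $\Delta_l$, which would force $\beta\leq1$. In practice one simulates at several mesh widths and extrapolates.

In this article we prove that, in unit volume and at every positive coupling, the $\Phi^4_3$ measure admits unbiased estimators with finite variance and finite expected cost. The test function may be any polynomially bounded function of finitely many Fourier coefficients. This has three consequences.
\begin{enumerate}
\item Continuum expectations can be computed to root mean square error $\varepsilon$ at expected cost $\cO(\varepsilon^{-2})$, with no logarithmic factor.
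\item The ordinary central limit theorem gives confidence intervals for the continuum value. There is no extrapolation and no burn-in error.
\item For any prescribed $\delta>0$, the work can be spread over $\cO(\varepsilon^{-2})$ independent processors with expected completion time $\cO(\varepsilon^{-\delta})$.
\end{enumerate}

Our approach has three parts. First, we replace the differences $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ by a derivative in a continuous frequency cutoff $t$. It\^o's formula integrates out the newly added Gaussian modes, so the derivative involves only the amount by which the discretized density fails to solve a heat equation. Second, we use perturbation theory of order $k$ to make this defect $\cO(t^{2-0.8k})$. The perturbative terms are sampled rather than evaluated, so the exponent in their cost does not depend on $k$. Third, we turn exact draws from a finer lattice into weighted draws from the improved density at polynomial cost. This last step is non-perturbative, and it is what permits arbitrary coupling.

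Several related results are known. Unbiased estimators for infinite-dimensional targets with a density with respect to a Gaussian or product measure are given in \cite{arv}, and exact simulation of finite-dimensional diffusions is treated in \cite{bpr,bjl}. Multilevel Monte Carlo is applied to lattice quantum mechanics in \cite{jms}, and studied numerically for lattice fields in \cite{singha}. For $\Phi^4_3$, a log-Sobolev inequality uniform in the mesh is proved in \cite{bd}; this controls mixing but not the discretization bias. We know of no earlier method for $\Phi^4_3$, biased or not, with a proved cost of $\cO(\varepsilon^{-2})$.

Most of our ingredients have a history. Reducing lattice errors by adding terms to the action is Symanzik's programme \cite{sym}. The flow equation and its inductive power counting are due to Polchinski \cite{pol}; see also \cite{bk}. Expansions of finite order on a small-field region go back to \cite{benf}, and truncated flows are used in \cite{duch,gm}. The closest analytical work is \cite{bg}, which studies $\Phi^4_3$ through a Girsanov transformation in the scale parameter. To control large fields we use the infrared bound of \cite{fss}, in the spirit of the construction by inequalities in \cite{bfs}. The derivative formula is a form of path sampling \cite{gelman}, and the samplers draw on \cite{sg,pw,guo,bpr,lyne}.

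The rest of the article is arranged as follows. Section \ref{sec:frame} gives the model, the estimator and the main theorem. Section \ref{sec:samplers} describes the samplers that the estimator calls. All proofs are in Appendix \ref{sec:proofs}.

\section{General Framework}\label{sec:frame}

\subsection{Notations}

Let $\bT=\R^3/\Z^3$, and let $|z|$ be the maximum-norm distance from $z\in\bT$ to $0$. Frequencies $p$ lie in $(2\pi\Z)^3$, and $|p|$ is the Euclidean norm. For an integer $l\geq2$, put $T=\Delta_l^{-1}=2^l$ and $\Lambda_l=(\Delta_l\Z)^3/\Z^3$, and let $m_l$ be the uniform probability on $\Lambda_l$. The frequencies of $\Lambda_l$ are those in $(-\pi T,\pi T]^3$. The value $l=\infty$ denotes the continuum, for which $T=\infty$, $\Delta_l=0$ and $m_l$ is Lebesgue measure. Fourier coefficients are $\hat\phi(p)=\int\phi(x)e^{-ip\cdot x}m_l(dx)$.

For $s\geq1$, $\sE_s$ is the space of real trigonometric polynomials with frequencies $|p|\leq s$. Restriction to $\Lambda_l$ embeds $\sE_T$ in $\R^{\Lambda_l}$. We put $\sE^l_s=\sE_s$ for $s\leq T$ and $\sE^l_s=\R^{\Lambda_l}$ for $s>T$. The norm $\|\cdot\|_\infty$ is the supremum over $\bT$ in the first case and over $\Lambda_l$ in the second. The \emph{small fields} at scale $s$ are
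$$
\sB_s=\{\psi\in\sE^l_s:\|\psi\|_\infty\leq s^{0.6}\}.
$$
For a random variable $Z$ and finite $q$, $\|Z\|_q=\E[|Z|^q]^{1/q}$. We write $r^{\pm}=\max(\pm r,0)$.

Cost is measured in the real-number model. Arithmetic operations, comparisons, elementary functions, uniform random draws and evaluations of the test function each cost one unit. Constants $c,C\in(0,\infty)$ may depend on the model parameters, the test function and fixed integers such as $k,j,q,K$. They never depend on the level or the scale. The notation $A\lesssim B$ at scale $s$ means $A\leq C(\log 2s)^CB$. We write $\mathrm{poly}(T)$ for a bound $CT^a$ in which $a$ is an \emph{absolute} constant.

\subsection{Motivating Example}

\subsubsection{Problem Specification}

Fix a coupling constant $\lambda>0$ and a mass parameter $\vartheta\in\R$. Let
$$
\Omega(p)=1+|p|^2,\qquad \Omega_l(p)=1+4T^2\sum_{i=1}^3\sin^2\Big(\frac{p_i}{2T}\Big),
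$$
so that $c\Omega\leq\Omega_l\leq\Omega$ on the frequencies of $\Lambda_l$. Let $\mu^l$ be the centred stationary Gaussian measure on $\R^{\Lambda_l}$ whose covariance function $\Sigma^l$ has Fourier coefficients $1/\Omega_l$. The lattice $\Phi^4_3$ distribution is $\pi_l=\mathcal{Z}_l^{-1}e^{-U_l}\mu^l$, where $\mathcal{Z}_l$ is the normalizing constant and
\begin{equation}\label{eq:model}
U_l(\phi)=\int\Big(\frac\lambda4\phi^4+\frac{\vartheta_l}2\phi^2\Big)dm_l,\qquad
\vartheta_l=\vartheta-3\lambda\Sigma^l(0)+6\lambda^2\int(\Sigma^l)^3dm_l.
\end{equation}
This is the usual nearest-neighbour model with its two counterterms. The $\Phi^4_3$ measure $\pi$ is the limit of $\pi_l$, in the sense of the finite-dimensional distributions of the Fourier coefficients.

Fix $p_0<\infty$ and put $\Pi\phi=(\hat\phi(p))_{|p|\leq p_0}$. An \emph{observable} is a function $\varphi(\phi)=\varphi_0(\Pi\phi)$, with $\varphi_0$ real, measurable and of at most polynomial growth. Examples are the moments and the distribution function of the magnetization $\hat\phi(0)$, and all correlation functions in momentum space.

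\subsubsection{Discretization}\label{sec:disc}

We now introduce a second family of approximations. Fix a non-increasing, piecewise polynomial $\rho\in C^6(\R)$ which equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $s\geq1$, let $\Sigma_s$ be the covariance function with Fourier coefficients $\rho(\Omega/s^2)/\Omega$, and let $\mu_s$ be the corresponding centred Gaussian measure on $\sE_s$. Thus $\Sigma_1=0$, and $\dot\Sigma_s=\partial_s\Sigma_s$ has Fourier coefficients $-2s^{-3}\rho'(\Omega/s^2)\geq0$. Put $\Sigma^\infty(z)=\lim_{s\to\infty}\Sigma_s(z)$ for $z\neq0$. For $2\leq l\leq\infty$ define
$$
\Sigma^l_s=\Sigma_s\quad(s\leq T),\qquad
\Sigma^l_s=\Sigma_T+\frac{s-T}{T}(\Sigma^l-\Sigma_T)\quad(T<s\leq2T),\qquad
G^l_s=\Sigma^l-\Sigma^l_s.
$$
Since $\Omega_l\leq\Omega$, each $\dot\Sigma^l_s$ is a covariance function. If $\zeta$ is a centred Gaussian field with this covariance, we set
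\begin{gather*}
\sD_sF(\psi)=\E[F''(\psi)(\zeta,\zeta)],\qquad \dot\Sigma_s\nabla F(\psi)=\E[F'(\psi)(\zeta)\,\zeta],\\
\Gamma_s(F,\tilde F)(\psi)=\E[F'(\psi)(\zeta)\,\tilde F'(\psi)(\zeta)],\qquad \cL=\partial_s+\tfrac12\sD_s.
\end{gather*}
These operators do not depend on $l$ while $s\leq T$.

We solve $\cL e^{-V}=0$ order by order. Let $v_s(u)=\frac\lambda4(u^4-6\Sigma^l_s(0)u^2)$, with derivatives $v_s^{(n)}$, and put
\begin{align}
V^l_{1,s}(\psi)&=\int v_s(\psi)\,dm_l,\qquad
V^l_{2,s}(\psi)=\frac\vartheta2\int\psi^2dm_l+\int\{P_s(z,\psi)-P_s(z,0)\}\,m_l(dz),\label{eq:V12}\\
P_s(z,\psi)&=3\lambda^2\Sigma^l(z)^3\int\psi^2dm_l-\frac12\sum_{n=1}^3\frac{G^l_s(z)^n}{n!}\int v_s^{(n)}(\psi(x))\,v_s^{(n)}(\psi(x+z))\,m_l(dx).\notag
\end{align}
We write $V^l_{j,s}=\sum_{n=1}^{j+1}V^l_{j,n,s}$, where $V^l_{j,n,s}$ is homogeneous of degree $2n$, and we set $V^l_{j,n,s}=0$ for all other $n$. For $j\geq3$ these terms are defined, for increasing $j$ and decreasing $n$, by
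\begin{equation}\label{eq:Vj}
V^l_{j,n,s}=\frac12\int_s^{2T}\Big\{\sD_uV^l_{j,n+1,u}-\sum_{i=1}^{j-1}\ \sum_{a+b=n+1}\Gamma_u(V^l_{i,a,u},V^l_{j-i,b,u})\Big\}du.
\end{equation}
Finally, for $k\geq4$, let
$$
V^{l,k}_s=\sum_{j=1}^kV^l_{j,s},\qquad R^{l,k}_s=\frac12\sum_{i,j\leq k,\ i+j>k}\Gamma_s(V^l_{i,s},V^l_{j,s}).
$$
For finite $l$ we have $G^l_{2T}=0$, and hence $V^{l,k}_{2T}=U_l$.

\begin{prop}\label{prop:disc}
Let $k\geq4$ and $2\leq l\leq\infty$, and let $s\in[1,2T]$ be finite.
\begin{enumerate}
\item The integrals above converge, and $\cL\exp(-V^{l,k}_s)=(a_s+R^{l,k}_s)\exp(-V^{l,k}_s)$ for a number $a_s$ which does not depend on the field.
\item On $\sB_s$,
$$
|V^l_{j,s}|\lesssim s^{3.2-0.8j},\qquad|R^{l,k}_s|\lesssim s^{1.4-0.8k},\qquad\|\dot\Sigma_s\nabla V^{l,k}_s\|_\infty\lesssim s^{-1.2}.
$$
If $s\leq T<\infty$, then also $|V^l_{j,s}-V^\infty_{j,s}|\lesssim s^{2.4}(s/T)^{1/2}$ on $\sB_s$.
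\item Let $l=\infty$, $\psi\in\sB_s$ and $f\in\sE_s$. The numbers $V^{\infty,k}_s(\psi)$, $(V^{\infty,k}_s)'(\psi)(f)$ and $R^{\infty,k}_s(\psi)$ have unbiased estimators of cost at most $Cs^3$. Their absolute values are at most $Cs^3$, $Cs^3\|f\|_\infty$ and $Cs^{2-0.8k}$, respectively.
\end{enumerate}
\end{prop}

From now on we abbreviate $V_t=V_t^{\infty,k}$, $R_t=R_t^{\infty,k}$ and, for finite $l$, $V^l_t=V^{l,4}_t$. The order $k$ will be large, whereas on the lattice order four is always enough. The improved approximation at scale $t$ is the probability measure $\nu_t$ on $\sE_t$ given by
\begin{equation}\label{eq:nu}
\nu_t=\frac{F_t\,\mu_t}{\mu_t(F_t)},\qquad F_t=\chi_te^{-V_t},\qquad\chi_t(\psi)=\rho\Big(t^{-55}\int_\bT\psi(x)^{100}dx\Big).
\end{equation}
The factor $\chi_t$ is a smooth cutoff to small fields. By the product rule,
\begin{equation}\label{eq:defect}
\cL F_t-a_tF_t=d_t\,e^{-V_t},\qquad d_t:=\chi_tR_t+\cL\chi_t-\Gamma_t(\chi_t,V_t).
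\end{equation}

\subsection{Unbiased Estimation}

\subsubsection{Overall Strategy}

The strategy applies to any continuous centred Gaussian process $(X_t)_{t\geq t_0}$ with independent increments, such that $X_t$ takes values in increasing finite-dimensional spaces $\sE_t$ and has a covariance which is $C^1$ in $t$. Let $\mu_t$ be the law of $X_t$, let $\cL$ be the space-time generator, and let $\nu_t\propto F_t\mu_t$ for some $F_t\geq0$.

Suppose that $\varphi$ depends only on coordinates which no longer move after time $t_0$. In our example this holds once $t_0^2\geq4(1+p_0^2)$. We will show that
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\nu_t(\varphi)=\frac{\mu_t\big(\{\varphi-\nu_t(\varphi)\}\{\cL F_t-a_tF_t\}\big)}{\mu_t(F_t)}
\end{equation}
for any numbers $a_t$. The right-hand side can be very small even when $\nu_t$ and $\nu_{2t}$ are mutually singular. We estimate its integral by drawing $t$ at random.

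\subsubsection{Unbiased Estimation of Increments}

A \emph{weighted sample at scale $t$} is a random triple $(\Psi_t,w_t,h_t)\in\sE_t\times\R\times\R$ such that, for $g\in\{1,\varphi\}$,
\begin{equation}\label{eq:weighted}
\E[w_t\,g(\Psi_t)]=\nu_t(g),\qquad\E[h_t\,g(\Psi_t)]=\frac{\mu_t(g\{\cL F_t-a_tF_t\})}{\mu_t(F_t)}.
\end{equation}
The weights may be negative. Given an independent copy $(\Psi_t',w_t',h_t')$, the variable
\begin{equation}\label{eq:xi}
\xi_t=h_t\,w_t'\,\{\varphi(\Psi_t)-\varphi(\Psi_t')\}
\end{equation}
is unbiased for \eqref{eq:deriv}.

\subsubsection{Summary of Proposed Methodology}

Choose $\eta>0$ and let $\mathsf{p}(t)=\eta t_0^\eta t^{-1-\eta}$, a probability density on $[t_0,\infty)$.
\begin{enumerate}
\item Generate a weighted sample at scale $t_0$.
\item Draw $\tau$ from $\mathsf{p}$. Generate two independent weighted samples at scale $\tau$ and form $\xi_\tau$.
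\item Return
\begin{equation}\label{eq:est}
\widehat{\pi(\varphi)}=w_{t_0}\varphi(\Psi_{t_0})+\frac{\xi_\tau}{\mathsf{p}(\tau)}.
\end{equation}
\end{enumerate}

\subsection{Theoretical Results}

\subsubsection{Assumptions and Results}

We first isolate what the general strategy needs. Fix $q\geq2$.
\begin{itemize}
\item[(\textbf{A1})] For each $t'>t_0$, the map $(t,\psi)\mapsto F_t(\psi)$ is $C^{1,2}$ and compactly supported on $[t_0,t']\times\sE_{t'}$, and $\mu_t(F_t)>0$. The variable $\varphi(X_t)$ is integrable and does not depend on $t\geq t_0$.
\item[(\textbf{A2})] For each $t\geq t_0$, a weighted sample can be generated at a cost with $\|\mathrm{Cost}\|_q\leq Ct^\omega$.
\item[(\textbf{A3})] For some $\beta>0$ and all $t\geq t_0$, $\ \|w_t\|_{4q}+\|\varphi(\Psi_t)\|_{4q}\leq C$ and $\|h_t\|_{2q}\leq Ct^{-1-\beta}$.
\end{itemize}

\begin{prop}\label{prop:general}
Assume (A1--3). Then $\nu_t(\varphi)$ converges as $t\to\infty$, with error at most $Ct^{-\beta}$. If $q\omega<\eta\leq\beta$, then \eqref{eq:est} is unbiased for the limit, and both its value and its cost have finite $q$th moments.
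\end{prop}

Our main result verifies these assumptions for \eqref{eq:nu}, with the weighted samples of Section \ref{sec:samplers}, and identifies the limit.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $\vartheta\in\R$, $p_0<\infty$ and $q\geq2$. The law of $\Pi\phi$ under $\pi_l$ converges weakly as $l\to\infty$; denote expectation under the limit by $\pi$. There exist $k$ and $\eta$, depending only on $q$, and $t_0=t_0(\lambda,\vartheta,p_0,q)$, such that for every observable $\varphi$ the estimator \eqref{eq:est} satisfies
$$
\E\big[\widehat{\pi(\varphi)}\big]=\pi(\varphi),\qquad\E\big[|\widehat{\pi(\varphi)}|^q\big]<\infty,\qquad\E[\mathrm{Cost}^q]<\infty.
$$
\end{theorem}

The existence of the continuum limit is classical. We include it because the proof obtains it along the way. The theorem extends to Bayesian problems with a $\Phi^4_3$ prior.

\begin{cor}\label{cor:post}
Let $\ell$ be a continuous function of $\Pi\phi$, with values in $(0,1]$, which can be evaluated at unit cost. For each $q\geq2$ and each observable $\varphi$, the posterior expectation $\pi(\ell\varphi)/\pi(\ell)$ has an unbiased estimator whose value and cost have finite $q$th moments.
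\end{cor}

\subsubsection{Discussion of Assumptions}\label{sec:discussion}

We prove (A3) with $\beta=0.8k-3$, and (A2) with an absolute constant $\omega$. The inequality between the two rates is therefore arranged by the choice of $k$. The perturbation series is never summed, and $\lambda$ need not be small. Apart from standard probability and analysis, the proof uses two published results.

\begin{itemize}
\item[(\textbf{F1})] \emph{Gaussian domination} \cite{fss}. For every real $f$ on $\Lambda_l$ with $\hat f(0)=0$,
$$
\int\exp\Big(\int f\phi\,dm_l\Big)\pi_l(d\phi)\leq\exp\Big(\frac12\sum_{p\neq0}\frac{|\hat f(p)|^2}{\Omega_l(p)-1}\Big).
$$
This holds for a nearest-neighbour ferromagnet on a torus of even side, whatever its single-site distribution. In particular it also holds for $\mu^l$.
\item[(\textbf{F2})] \emph{Rapid mixing} \cite{guo}. On a graph with $n$ vertices and $m$ edges, consider the random cluster model with cluster weight $2$ and any edge parameter in $(0,1)$. Its lazy single-edge Metropolis chain has congestion, and hence inverse spectral gap, at most $8m^2n^4$.
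\end{itemize}

The usual obstacle in the analysis of $\Phi^4_3$ is to bound the effective density at large fields. In a fixed volume, (F1) allows us to avoid this. Together with a separate argument for the zero mode, it shows that large fields have small probability under the normalized measure $\pi_l$. The expansion is then needed only on small fields.

\subsubsection{Implication of Results}

The average of $N$ independent copies of \eqref{eq:est} has mean square error $\cO(N^{-1})$ and expected cost $\cO(N)$. The expected cost of the most expensive copy is at most $N^{1/q}\|\mathrm{Cost}\|_q$. Taking $N$ of order $\varepsilon^{-2}$ and $q\geq2/\delta$ gives the three consequences listed in the introduction. The proof also shows that $|\nu_t(\varphi)-\pi(\varphi)|\leq Ct^{3-0.8k}$ for every $k\geq4$ and all large $t$. This is a non-perturbative error bound, of arbitrary order, for improved actions.

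The result has limits. The values of $\omega$ and $t_0$ supplied by the proof are far too large for implementation, and we report no numerical experiments. We prove nothing about the dependence on the volume. The method gives unbiased estimates, and not exact draws from $\pi$.

\section{Specific Samplers}\label{sec:samplers}

In this section $l$ is finite and $\sB=\sB_{2T}$. The correctness and cost of the first two samplers are established in Lemma \ref{lem:samplers}.

\subsection{Exact Simulation on the Lattice}\label{sec:ising}

We sample $\pi_l(\cdot\,|\,\sB)$ by rejection, using the Ising approximation of \cite{sg} as the proposal. In the variables $y_z=(3\lambda/T^3)^{1/4}\phi(z)$, the density of $\pi_l$ is proportional to $e^{-\mathcal H(y)}$, where
$$
\mathcal H(y)=\sum_z\frac{y_z^4}{12}-\sum_{z,z'}Q_{zz'}y_zy_{z'}.
$$
The matrix $Q$ is symmetric, is non-negative off the diagonal, and satisfies $\sum_{z'}|Q_{zz'}|\leq CT^{1/2}$.

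Attach $M=T^{32}$ spins $\pm1$ to each site $z$. Let $S_z$ be their sum and put $y_z=M^{-3/4}S_z$. Give a spin configuration the weight
\begin{equation}\label{eq:ising}
\exp\Big(\sum_z\frac{S_z^2}{2M}+\sum_{z,z'}Q_{zz'}y_zy_{z'}\Big).
\end{equation}
For large $T$ this is a zero-field Ising model with pair couplings in $[0,1]$. Round each coupling down to a multiple of $\iota=(T^3M)^{-3}$, and sample the rounded model by coupling from the past \cite{pw}. Add to each $y_z$ an independent uniform variable on $[-M^{-3/4},M^{-3/4}]$. The result has a density proportional to $e^{-\mathcal H(y)+\epsilon(y)}$, for an explicit function $\epsilon$ with $|\epsilon|\leq1$ on $\sB$. Accept it with probability $e^{-1-\epsilon(y)}\I_{\sB}(\phi)$.

\subsection{A Change of Measure across Scales}\label{sec:girsanov}

Let $\bG$ be the law of the continuous centred Gaussian process $(X_s)_{1\leq s\leq2T}$ with independent increments and covariance $\Sigma^l_s$. Put $\bP^l=\mathcal Z_l^{-1}e^{-U_l(X_{2T})}\bG$, with expectation $\E^l$. Under $\bP^l$ the endpoint has law $\pi_l$, and given the endpoint the path is a Gaussian bridge. The bridge can be simulated at finitely many times, one Fourier mode at a time.

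Define a compactly supported version of the lattice potential by
$$
W_s(\phi)=V^l_s(\phi)\prod_{z\in\Lambda_l}\rho\Big(\frac{\phi(z)^2}{16T^2}\Big),
$$
and write $\cL e^{-W_s}=(b_s+r_s)e^{-W_s}$, where $b_s$ is a number and $r_s(0)=0$. On a neighbourhood of $\sB_s$ we have $W_s=V^l_s$ and $r_s=R_s^{l,4}$. Let $J\geq1$ be a common upper bound for $|r_s|$, the Euclidean Lipschitz constant of $W_s$, and the trace of the matrix $(\dot\Sigma^l_s(z-z'))_{z,z'\in\Lambda_l}$.

Fix $t\leq T$ and $\psi\in\sE_t$. Let $\bG_\psi$ be the law of the Gaussian path on $[t,2T]$ started at $\psi$, and abbreviate $\int r=\int_t^{2T}r_s(X_s)ds$. By It\^o's formula and boundedness,
\begin{equation}\label{eq:Q}
\frac{d\bQ_\psi}{d\bG_\psi}=\exp\Big(W_t(\psi)-W_{2T}(X_{2T})-\int_t^{2T}b_s\,ds-\int r\Big)
\end{equation}
defines a probability measure. By Girsanov's theorem, under $\bQ_\psi$ the path has drift $-\dot\Sigma_s\nabla W_s(X_s)$ and the same Gaussian noise as before. Put $\mathsf z=\mathcal Z_l\exp(-\int_t^{2T}b_sds)$. Let $H\geq0$ be a function of the path on $[t,2T]$ which vanishes unless $X_{2T}\in\sB$. Since $W_{2T}=U_l$ on $\sB$,
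\begin{equation}\label{eq:transfer}
\mathsf z\,\E^l[H]=\int e^{-W_t(\psi)}\,\E_{\bQ_\psi}\big[He^{\int r}\big]\,\mu_t(d\psi).
\end{equation}
Define
$$
\sigma(\psi)=\E_{\bQ_\psi}\big[\I_\sB(X_{2T})e^{-\int r^-}\big]\in(0,1],\qquad\delta_t=V^l_t-V_t.
$$
We have $r-r^+=-r^-$. Hence, for measurable $g\geq0$ vanishing outside $\sB_t$, \eqref{eq:transfer} gives
\begin{equation}\label{eq:key}
\mu_t(ge^{-V_t})=\mathsf z\,\E^l\Big[g(X_t)\,\frac{e^{\delta_t(X_t)}}{\sigma(X_t)}\,\I_\sB(X_{2T})\,e^{-\int r^+}\Big].
\end{equation}

Exponentials of path integrals are handled by Poisson thinning, as in \cite{bpr}. If $0\leq f\leq J'$, draw a Poisson process of rate $J'$ and keep a point $s$ with probability $f(s)/J'$. The event that no point is kept has probability $e^{-\int f}$.

To flip a coin with heads probability $\sigma(\psi)$, it is therefore enough to simulate $\bQ_\psi$ at finitely many times. Refine these times to a partition of mesh at most $1/(2J^3)$. On an interval $[s,s']$ of the partition, with $X_s=x$, let $S$ be the covariance matrix of the Gaussian increment. Repeat the following steps until acceptance.
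\begin{enumerate}
\item Draw $\zeta$ from the centred Gaussian law with covariance $S(I-J^2S)^{-1}$.
\item With probability $1-\exp\{W_{s'}(x)-W_{s'}(x+\zeta)-\frac12-\frac12J^2\sum_z\zeta(z)^2\}$, reject.
\item Otherwise accept $X_{s'}=x+\zeta$ with probability $\exp\{-\int_s^{s'}(r_u(X_u)+J)du\}$. This is decided by thinning along the Gaussian bridge from $x$ to $x+\zeta$.
\end{enumerate}

\subsection{Weighted Samples}\label{sec:weighted}

Given $t\geq t_0$, put $l=\lceil7\log_2t\rceil$, so that $t^7\leq T\leq2t^7$. Below, $n$ and $n'$ are independent, and each equals $i\geq1$ with probability $2^{-i}$. Steps 4 and 5 are randomized series of the kind discussed in \cite{lyne}.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $X_{2T}$ from $\pi_l(\cdot\,|\,\sB)$.
\item Along the Gaussian bridge, generate $\Psi_t=X_t$ and an indicator $B$ which, given the path, has mean $e^{-\int r^+}$. If $\chi_t(\Psi_t)=0$, set $Z=0$ and skip steps 3 and 4.
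\item Flip $\sigma(\Psi_t)$-coins until the first head. Let $N_\sigma$ be the number of flips.
\item For $i\leq n$, let $\hat\delta_i$ be $V^l_t(\Psi_t)$ minus the average of $\lceil t^7\rceil$ fresh estimators of $V_t(\Psi_t)$ from Proposition \ref{prop:disc}. Set
$$
\hat e=1+\frac{2^n}{n!}\prod_{i=1}^n\hat\delta_i,\qquad Z=B\,N_\sigma\,\hat e.
$$
\item Repeat steps 1--4 independently to obtain $n'-1$ copies $Y_i$ of $Z\chi_t(\Psi_t)$. Set $\Upsilon=2^{n'}\prod_{i<n'}(1-Y_i)$.
\item If $\chi_t(\Psi_t)=0$, set $\hat d=0$. Otherwise form an unbiased estimator $\hat d$ of $d_t(\Psi_t)$ from Proposition \ref{prop:disc}, using $\Gamma_t(\chi_t,V_t)=V_t'(\cdot)(\dot\Sigma_t\nabla\chi_t)$.
\item Return $\Psi_t$, $\ w_t=\Upsilon Z\chi_t(\Psi_t)$ and $h_t=\Upsilon Z\hat d$.
\end{enumerate}

\appendix
\section{Proofs}\label{sec:proofs}

We begin with Theorem \ref{thm:main}, its corollary and Proposition \ref{prop:general}. The technical results follow, and each of them uses only those stated before it.

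\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega$ be the absolute constant in Lemma \ref{lem:alg}. Choose $k\geq4$ with $\beta=0.8k-3>q\omega$, and put $\eta=\beta$. Take $t_0$ as in that lemma, with $t_0^2\geq4(1+p_0^2)$. On each $\sE_{t'}$, $V_t$ is a polynomial whose coefficients are $C^1$ in $t$, and $\chi_t$ has compact support. So (A1) holds, and Lemma \ref{lem:alg} gives (A2--3). By Proposition \ref{prop:general}, it remains to identify $\lim_t\nu_t(\varphi)$.

The bound $Ct^{-\beta}$ in that proposition is uniform over $|\varphi_0|\leq1$. The law of $\Pi\psi$ under $\nu_t$ therefore converges in total variation to a probability measure $\nu_\infty$. If $\varphi$ is an observable then so is $\varphi^2$, and \eqref{eq:weighted} and (A3) give $\sup_t\nu_t(\varphi^2)<\infty$. Hence $\nu_t(\varphi)\to\nu_\infty(\varphi_0)$ for every observable.

Now fix $t\geq t_0$ and let $l\to\infty$. Under $\bP^l$ and for $|p|\leq p_0$, the coefficient $\hat X_t(p)$ equals $(\Omega_l/\Omega)(p)\hat X_{2T}(p)$ plus a centred Gaussian variable of variance $(\Omega-\Omega_l)(p)/\Omega(p)^2$. We have $\Omega_l(p)\to\Omega(p)$, and $\hat X_{2T}(p)$ has bounded moments by Lemma \ref{lem:apriori}. So $\E^l|\Pi X_t-\Pi X_{2T}|\to0$. For bounded Lipschitz $\varphi_0$, Lemma \ref{lem:compare} then gives
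$$
\limsup_{l\to\infty}|\pi_l(\varphi)-\nu_t(\varphi)|\leq Ct^{-1/2}.
$$
Letting $t\to\infty$ shows that the law of $\Pi\phi$ under $\pi_l$ converges weakly to $\nu_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
In Algorithm 1, repeat steps 1 and 2 until an independent coin with heads probability $\ell(\Psi_t)$ shows heads. By Lemma \ref{lem:apriori} the variables $\Pi\Psi_t$ are tight, so $\E[\ell(\Psi_t)]\geq c$. The modification thus multiplies the cost bound, and the probability of any event in steps 1--4, by at most a constant. It also replaces $e^{-V_t}$ in \eqref{eq:Z} below by a constant multiple of $\ell e^{-V_t}$. The proof of Lemma \ref{lem:alg} then yields (A2--3) for $\ell F_t$, after increasing $t_0$. Since $\ell(X_t)$ does not depend on $t$, the proof of Proposition \ref{prop:general} applies to $\ell F_t$. The limit is $\lim_t\nu_t(\ell\varphi)/\nu_t(\ell)=\pi(\ell\varphi)/\pi(\ell)$.
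\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
By (A1) and It\^o's formula, $F_t(X_t)-\int_{t_0}^t\cL F_s(X_s)ds$ is a martingale which is bounded on bounded intervals. For $g\in\{1,\varphi\}$, multiply it by $g(X_{t_0})=g(X_s)$ and take expectations. This gives
$$
\mu_t(gF_t)=\mu_{t_0}(gF_{t_0})+\int_{t_0}^t\mu_s(g\,\cL F_s)\,ds.
$$
The quotient rule yields \eqref{eq:deriv}, in which the term containing $a_t$ is zero. By \eqref{eq:weighted} and independence, the right-hand side of \eqref{eq:deriv} equals $\E[\xi_t]$.

H\"older's inequality and (A3) give $\|\xi_t\|_q\leq Ct^{-1-\beta}$. This proves the convergence and its rate. Unbiasedness follows from Fubini's theorem. If $\eta\leq\beta$, then $\|\xi_t/\mathsf p(t)\|_q$ is bounded in $t$, so the estimator has a finite $q$th moment. By (A2), the $q$th moment of the cost is at most $C+C\int_{t_0}^\infty t^{q\omega-1-\eta}dt$, which is finite for $\eta>q\omega$.
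\end{proof}

\subsection{Effective Potentials}

Put $e_u(z)=(1\vee u|z|)^{-4}$ and $\langle z\rangle=|z|\vee\Delta_l$.

\begin{lem}\label{lem:kernel}
Let $u\geq1$, and let $s\in[1,2T]$ be finite.
\begin{enumerate}
\item Suppose that $f$ vanishes for $|p|>2u$ and that $|\partial^\alpha f|\leq Au^{-|\alpha|}$ for $|\alpha|\leq4$. Then $\sum_pf(p)e^{ip\cdot z}$ has an unbiased estimator, bounded by $CAu^3e_u(z)$, which uses $\cO(1)$ operations and evaluations of $f$.
\item We have
$$
|\dot\Sigma_u(z)|\leq Ce_u(z),\qquad|\Sigma^l_s(z)|\leq C(s\wedge|z|^{-1}),\qquad|G^l_s(z)|\leq C\langle z\rangle^{-1}(1\vee s|z|)^{-2}.
$$
For $l=\infty$, these three kernels have unbiased estimators of cost $\cO(1)$ which obey the same bounds.
\item The Fourier coefficients of $\dot\Sigma^l_s$ are at most $Cs^{-3}$. Moreover, $|\dot\Sigma^l_s|\leq C$ and $\int|\dot\Sigma^l_s(x-y)|m_l(dy)\lesssim s^{-3}$, where $x\in\bT$ if $s\leq T$ and $x\in\Lambda_l$ otherwise.
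\end{enumerate}
\end{lem}

\begin{proof}
1. If $u|z|\leq1$, draw $p$ uniformly from a box of $\cO(u^3)$ frequencies containing the support, and multiply the summand by the size of the box. Otherwise choose a coordinate $a$ with $|z_a|=|z|$, and let $\nabla_a$ be the backward difference of step $2\pi$ in $p_a$. Then
$$
(1-e^{2\pi iz_a})^4\sum_pf(p)e^{ip\cdot z}=\sum_p\nabla_a^4f(p)\,e^{ip\cdot z}.
$$
Here $|\nabla_a^4f|\leq CAu^{-4}$ and $|1-e^{2\pi iz_a}|\geq4|z|$. Sample the right-hand side in the same way, and take real parts if the kernel is real. The same calculation, with $u=T$, bounds the kernel on $\Lambda_l$ of a $2\pi T$-periodic symbol which satisfies the derivative bounds.

2. Part 1 with $A=Cu^{-3}$ treats $\dot\Sigma_u$. Integrating over $u$ treats $\Sigma_s$ and $G^\infty_s$. For their estimators, draw $u$ with density proportional to $e_u(z)$ on the range of integration. For finite $l$ it remains to bound $G^l_T$, whose Fourier coefficients are
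\begin{equation}\label{eq:last}
\frac{1-\rho(\Omega/T^2)}{\Omega_l}+\int_1^T\big\{-2u^{-3}\rho'(\Omega/u^2)\big\}\frac{\Omega-\Omega_l}{\Omega_l}\,du.
\end{equation}
The first term extends to a periodic symbol with $A=CT^{-2}$, so its kernel is at most $CTe_T(z)$. Next, $\Omega-\Omega_l=T^2\sum_i\theta(p_i/T)$, where $\theta(x)=x^2-2+2\cos x$ vanishes to fourth order at $0$. Also $\Omega_l\geq cu^2$ on the support of the integrand. So the integrand satisfies part 1 with $A=Cu^{-3}(u/T)^2$. Consequently
$$
|G^l_T(z)|\leq CTe_T(z)+C\int_1^T(u/T)^2e_u(z)\,du\leq CT^{-2}\langle z\rangle^{-3},
$$
which is the claim at $s=T$. For $s<T$, add $\int_s^T\dot\Sigma_udu$. For $s>T$, use $G^l_s=(2-s/T)G^l_T$.

3. For $s\leq T$, use part 2 and $\int e_s(x-y)m_l(dy)\leq Cs^{-3}$. For $s>T$ we have $\dot\Sigma^l_s=G^l_T/T$. The last display gives $\int|G^l_T|dm_l\leq CT^{-2}\log T$, and \eqref{eq:last} is at most $CT^{-2}$.
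\end{proof}

The next definition both bounds and simulates the potentials. Let $F$ be homogeneous of degree $2n$. A \emph{representation} of $F$ at level $l$ and scale $s$ is a random vector $(\gamma,z_1,\dots,z_{2n})$ such that
\begin{equation}\label{eq:rep}
F(\psi)=\E\Big[\gamma\int\prod_{i=1}^{2n}\psi(x+z_i)\,m_l(dx)\Big]\qquad\text{for all }\psi\in\sE^l_s.
\end{equation}
Here $z_i\in\bT$ if $s\leq T$, and $z_i\in\Lambda_l$ otherwise. We write $[F]_{l,s}\leq A$ if there is a representation with $\E|\gamma|\leq A$. For $l=\infty$, we call such a bound \emph{executable} if $|\gamma|\leq A$ surely and the vector can be generated at cost at most $C$.

A representation at scale $u$ is also one at every scale $s\leq u$. A continuum representation gives one at level $l$, for $s\leq T$, after adding a common uniform shift to the $z_i$. A finite sum is represented by choosing a term at random.

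\begin{lem}\label{lem:power}
For $j\geq1$ and $1\leq n\leq j+1$,
$$
[V^l_{j,n,s}]_{l,s}\lesssim s^{3-j-n},
$$
and this bound is executable when $l=\infty$. If $s\leq T<\infty$, then
$$
[V^l_{j,n,s}-V^\infty_{j,n,s}]_{l,s}\lesssim s^{3-j-n}(s/T)^{1/2}.
$$
\end{lem}

\begin{proof}
\emph{Step 1: two rules.} Let $(\gamma,z)$ and $(\tilde\gamma,\tilde z)$ be independent representations of $F$ and $\tilde F$. Differentiating \eqref{eq:rep} gives
\begin{align*}
\sD_sF(\psi)&=\sum_{i\neq i'}\E\Big[\gamma\,\dot\Sigma^l_s(z_i-z_{i'})\int\prod_{a\neq i,i'}\psi(x+z_a)\,m_l(dx)\Big],\\
\Gamma_s(F,\tilde F)(\psi)&=\sum_{i,i'}\E\Big[\gamma\tilde\gamma\iint\dot\Sigma^l_s(z_i-\tilde z_{i'}-y)\prod_{a\neq i}\psi(x+z_a)\prod_{b\neq i'}\psi(x+y+\tilde z_b)\,m_l(dx)m_l(dy)\Big].
\end{align*}
Lemma \ref{lem:kernel} therefore yields
\begin{equation}\label{eq:rules}
[\sD_sF]_{l,s}\leq C[F]_{l,s},\qquad[\Gamma_s(F,\tilde F)]_{l,s}\lesssim s^{-3}[F]_{l,s}[\tilde F]_{l,s}.
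\end{equation}
Both rules preserve executability: replace $\dot\Sigma_s$ by its estimator, and draw $y$ with density proportional to $e_s(z_i-\tilde z_{i'}-y)$. Every density used in this proof is a piecewise power of a scalar or of a maximum norm. Each can be sampled by inversion at cost $\cO(1)$.

\emph{Step 2: the first bound for $j=1,2$.} The case $j=1$ follows from $\Sigma^l_s(0)\leq Cs$. For $j=2$, we have $v_s'''(u)=6\lambda u$. The first term of $P_s(z,\psi)$ and the term containing $(G^l_s)^3$ thus add up to
\begin{equation}\label{eq:sunset}
3\lambda^2\{\Sigma^l(z)^3-G^l_s(z)^3\}\int\psi^2dm_l+\frac32\lambda^2G^l_s(z)^3\int\{\psi(x+z)-\psi(x)\}^2m_l(dx).
\end{equation}
We claim that on $\sE^l_s$ one can write $\psi(x+z)-\psi(x)=\E[\gamma\,\psi(x+y)]$ for a random pair $(\gamma,y)$ with $|\gamma|\leq C(1\wedge s|z|)$. This is trivial if $z=0$ or $s|z|\geq1$, which covers $s>T$. Otherwise write the difference as $\int_0^1z\cdot\nabla\psi(x+uz)du$. On $\sE_s$, the derivative $\partial_a$ is convolution with the kernel of symbol $ip_a\rho(|p|^2/4s^2)$. By Lemma \ref{lem:kernel} this kernel has an estimator bounded by $Cs^4e_s$, whose integral is at most $Cs$. The claim follows.

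We have $\Sigma^l=G^l_1$ and $(\Sigma^l)^3-(G^l_s)^3=\Sigma^l_s\{(\Sigma^l)^2+\Sigma^lG^l_s+(G^l_s)^2\}$. The envelopes in Lemma \ref{lem:kernel} then give
\begin{equation}\label{eq:four}
\begin{gathered}
\int|(\Sigma^l)^3-(G^l_s)^3|\,dm_l\lesssim1,\qquad\int|G^l_s(z)|^3(1\wedge s|z|)\,m_l(dz)\leq C,\\
\int|G^l_s|^2dm_l\leq Cs^{-1},\qquad\int|G^l_s|\,dm_l\lesssim s^{-2}.
\end{gathered}
\end{equation}
The first two bounds control \eqref{eq:sunset}. The parts of degree $2n$ in $v_s''v_s''$ and $v_s'v_s'$ have coefficients $\cO(s^{2-n})$ and $\cO(s^{3-n})$. Combining these with the last two bounds gives $[V^l_{2,n,s}]_{l,s}\lesssim s^{1-n}$. For executability, draw $z$ proportionally to the relevant envelope, and replace every kernel factor, including $\Sigma_s(0)$, by an independent estimator.

\emph{Step 3: the second bound for $j=1,2$.} The measures $m_l$ and $m_\infty$ agree on trigonometric polynomials with frequencies at most $5T<2\pi T$. Hence $V^l_{1,s}=V^\infty_{1,s}$ on $\sE_s$.

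For $j=2$ and $l'\in\{l,\infty\}$, substitute $\Sigma^{l'}=\Sigma_T+G^{l'}_T$ and $G^{l'}_s=(\Sigma_T-\Sigma_s)+G^{l'}_T$ in the terms of Step 2, with $T=2^l$ in both cases. The terms with no factor $G^{l'}_T$ have integrands of frequency at most $5T$ in each of $x$ and $x+z$. They cancel in the difference. For the remaining terms, the four integrals in \eqref{eq:four} are replaced by constant multiples of
$$
s\int\frac{|G^{l'}_T|}{\langle z\rangle}\,dm_{l'},\qquad s\int\frac{|G^{l'}_T|}{\langle z\rangle}\,dm_{l'},\qquad\int\frac{|G^{l'}_T|}{\langle z\rangle}\,dm_{l'},\qquad\int|G^{l'}_T|\,dm_{l'},
$$
with $\langle z\rangle$ taken at level $l'$. These are at most $Cs/T$, $Cs/T$, $C/T$ and $CT^{-2}\log T$. Each improves on \eqref{eq:four} by a factor $\lesssim(s/T)^{1/2}$.

\emph{Step 4: induction.} Let $j\geq3$. By \eqref{eq:rules} and the induction hypothesis, the integrand of \eqref{eq:Vj} has a representation of size $\lesssim u^{2-j-n}$ at scale $u$. Since $2-j-n\leq-2$, the integral converges and the first bound follows. For executability, draw $u$ from the density $\frac12s^{1/2}u^{-3/2}$ on $[s,\infty)$ and divide the weight by this density. The resulting weight is surely $\lesssim s^{3-j-n}$. The number of recursive calls depends only on $j$.

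For the second bound, the difference at scale $s$ is the difference at scale $T$ plus an integral over $[s,T]$. By the first bound and $3-j-n\leq-1$, the former has size at most
$$
C(\log T)^CT^{3-j-n}\lesssim s^{3-j-n}(s/T)^{1/2}.
$$
On $[s,T]$ the operators $\sD_u$ and $\Gamma_u$ are the same for both levels. By bilinearity, \eqref{eq:rules} and the induction hypothesis, the integrand has size $\lesssim u^{2-j-n}(u/T)^{1/2}$. The exponent of $u$ is at most $-3/2$, so integration completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
Convergence follows from Lemma \ref{lem:power}. To define $V^\infty_{j,s}$ on $\sE_{s'}$ for $s'>s$, split the integral \eqref{eq:Vj} at $s'$.

Write $\doteq$ for equality up to a term that does not depend on the field. Direct calculation gives $\cL V^l_{1,s}\doteq0$, and $\cL[v_s^{(n)}(\psi(x))]=0$ for $n\geq1$. Put $\Theta_n=v_s^{(n)}(\psi(x))v_s^{(n)}(\psi(x+z))$. Then $\cL\Theta_n=\dot\Sigma^l_s(z)\Theta_{n+1}$, and $\Theta_4$ is constant. As $\partial_sG^l_s=-\dot\Sigma^l_s$, the following sum telescopes:
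$$
\cL\sum_{n=1}^3\frac{G^l_s(z)^n}{n!}\Theta_n\doteq-\dot\Sigma^l_s(z)\,\Theta_1.
$$
Hence $\cL V^l_{2,s}\doteq\frac12\Gamma_s(V^l_{1,s},V^l_{1,s})$. For $l=\infty$, differentiation under the $z$-integral is justified because, on each $\sE_{s'}$, the coefficients of $P_s(z,\cdot)$ and their $s$-derivatives are $\cO(|z|^{-2})$, locally uniformly in $s$. Together with \eqref{eq:Vj}, this gives
\begin{equation}\label{eq:flow}
\cL V^l_{j,s}\doteq\frac12\sum_{i=1}^{j-1}\Gamma_s(V^l_{i,s},V^l_{j-i,s})\qquad(j\geq1).
\end{equation}
Part 1 now follows from $\cL e^{-V}=\{\frac12\Gamma_s(V,V)-\cL V\}e^{-V}$.

If $[F]_{l,s}\leq A$, then \eqref{eq:rep} and Lemma \ref{lem:kernel} give $|F(\psi)|\leq A\|\psi\|_\infty^{2n}$ and $\|\dot\Sigma_s\nabla F(\psi)\|_\infty\lesssim s^{-3}A\|\psi\|_\infty^{2n-1}$. Use Lemma \ref{lem:power}, $\|\psi\|_\infty\leq s^{0.6}$ and $n\leq j+1$. We obtain
$$
|V^l_{j,s}|\lesssim s^{3.2-0.8j},\qquad|\Gamma_s(V^l_{i,s},V^l_{j,s})|\lesssim s^{2.2-0.8(i+j)},\qquad\|\dot\Sigma_s\nabla V^l_{j,s}\|_\infty\lesssim s^{-0.4-0.8j},
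$$
and likewise the bound on the difference. This proves part 2.

For part 3, generate the executable representations, draw $x$ uniformly, and evaluate the product in \eqref{eq:rep} or its derivative in the direction $f$. This needs at most $C$ values of $\psi$ and $f$, each at cost $\cO(s^3)$. The bounds just derived hold for every realization, and absorbing the logarithms gives the stated ones.
\end{proof}

\subsection{Large Fields}

Bernstein's inequality bounds the gradient of $\psi\in\sE_s$ by $s\|\psi\|_\infty$. It follows that $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ on a fixed grid of $\cO(s^3)$ points. It also follows that $\|\psi\|_\infty\leq Cs^{0.03}(\int\psi^{100})^{1/100}$. So, for large $t$ and $\psi\in\sE_t$,
\begin{equation}\label{eq:support}
\chi_t(\psi)>0\ \Rightarrow\ \|\psi\|_\infty\leq t^{0.59},\qquad\quad\|\psi\|_\infty\leq t^{0.53}\ \Rightarrow\ \chi=1\text{ near }(t,\psi).
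\end{equation}
By Proposition \ref{prop:disc} with $k=4$, we have $|r_s|\lesssim s^{-1.8}$ on $\sB_s$. Therefore
\begin{equation}\label{eq:rsmall}
X_s\in\sB_s\text{ for all }s\in[t,2T]\quad\Longrightarrow\quad\int|r|\leq Ct^{-1/2}.
\end{equation}

\begin{lem}\label{lem:apriori}
There is a $t_*=t_*(\lambda,\vartheta)$ such that the following hold for all $K\geq2$ and $t_*\leq t\leq T<\infty$.
\begin{enumerate}
\item If $\psi\in\sE_t$ and $\|\psi\|_\infty\leq t^{0.59}$, then $\sigma(\psi)\geq1-Ct^{-1/2}\geq1/2$.
\item The event $\mathcal G_t=\{\|X_s\|_\infty\leq s^{0.53}\text{ for all }s\in[t,2T]\}$ satisfies $\bP^l(\mathcal G_t^c)\leq Ct^{-K}$.
\item $\E^l[|\hat X_s(p)|^K]\leq C$ for all $s$ and $p$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\phi^\circ=\phi-\hat\phi(0)$. The zero mode $\bar X=\hat X_s(0)$ does not depend on $s\geq2$.

\emph{Step 1: non-zero modes.} Let $A_s$ be the Fourier multiplier with symbol $\hat\Sigma^l_s\Omega_l\in[0,1]$. Under $\bG$, the bridge $\tilde X_s=X_s-A_sX_{2T}$ is independent of $X_{2T}$. It therefore has the same law under $\bP^l$. For a process $\mathcal Y$, consider the bound
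\begin{equation}\label{eq:sup}
\Big\|\sup_{s\leq S}\|\mathcal Y^\circ_s\|_\infty\Big\|_K\leq CS^{1/2+3/K}\qquad(1\leq S\leq2T).
\end{equation}
It holds for $\mathcal Y=X$ under $\bG$. To see this, apply Doob's inequality at each of $\cO(S^3)$ grid points and use $\Sigma^l_S(0)\leq CS$.

Next, $(\dot A_u\phi)^\circ(x)=\int f\phi\,dm_l$ for a real $f$ with $\hat f(0)=0$. This $f$ has $\cO(u^3)$ non-zero Fourier coefficients. On their support, $\Omega_l\leq Cu^2$ and, by Lemma \ref{lem:kernel}, $|\hat f|\leq Cu^{-3}\Omega_l$. Hence $\sum_{p\neq0}|\hat f|^2/(\Omega_l-1)\leq C/u$. By (F1), the variable $(\dot A_uX_{2T})^\circ(x)$ has $L^K$ norm at most $Cu^{-1/2}$ under both $\bG$ and $\bP^l$. Taking the maximum over a grid costs a factor $Cu^{3/K}$. Integrating over $u\in[1,S]$ proves \eqref{eq:sup} for $\mathcal Y_s=A_sX_{2T}$ under both measures.

By subtraction, \eqref{eq:sup} holds for $\tilde X$. By addition, it then holds for $X$ under $\bP^l$. Apply Markov's inequality, with a sufficiently high moment, on dyadic ranges of $s$. It follows that
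$$
\mathcal G^\circ_t=\{\|X^\circ_s\|_\infty\leq s^{0.52}\text{ for all }s\in[t,2T]\}
$$
fails with probability at most $Ct^{-K}$ under both measures. Under $\bG$ the zero mode is standard Gaussian, so also $\bG(\mathcal G_t^c)\leq Ct^{-K}$.

\emph{Step 2: proof of part 1.} Under $\bQ_\psi$, $X_s$ is the sum of $\psi$, the integrated drift and a Gaussian increment. By Step 1, with probability at least $1-C/t$ that increment has norm at most $2s^{0.53}$ for all $s$. While the path remains in $\sB_s$, the drift is $\lesssim s^{-1.2}$ by Proposition \ref{prop:disc}. Up to its first exit we thus have
$$
\|X_s\|_\infty\leq t^{0.59}+C+2s^{0.53}\leq\tfrac12s^{0.6},
$$
provided that $t_*$ is large. By continuity there is no exit. Part 1 follows from \eqref{eq:rsmall}.

\emph{Step 3: the zero mode.} We first bound $\mathsf z$ from below. Apply \eqref{eq:transfer} to
$$
H=\I\{\|X_t\|_\infty\leq t^{0.55}\}\,\I_\sB(X_{2T})\,e^{-\int r^+}\leq1.
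$$
If $\|\psi\|_\infty\leq t^{0.55}$, then $V^l_{1,t}(\psi)\leq\frac\lambda4t^{2.2}$, and the terms with $j\geq2$ are $\lesssim t^{1.6}$. This set of fields has $\mu_t$-probability at least $1/2$. With part 1, we get $\mathsf z\geq\frac14\exp(-Ct^{2.2})$.

Put $L=t^{0.58}$ and $\mathcal A=\mathcal G^\circ_t\cap\{L\leq|\bar X|\leq2L\}$. On $\mathcal A$ the path stays in $\sB_s$, and $L/2\leq|X_t(x)|\leq3L$ for every $x$. Hence, for large $t$,
$$
V^l_t(X_t)\geq\frac{\lambda}{64}L^4-CtL^2-Ct^{1.7}\geq ct^{2.32}.
$$
Now \eqref{eq:transfer} and \eqref{eq:rsmall} give $\mathsf z\,\bP^l(\mathcal A)\leq C\exp(-ct^{2.32})$. Combine this with the lower bound on $\mathsf z$ and with Step 1, and let $t$ range over $[t_*,T]$. Since $K$ is arbitrary,
$$
\bP^l(L\leq|\bar X|\leq2L)\leq CL^{-K}\qquad\text{for }t_*^{0.58}\leq L\leq T^{0.58}.
$$
For $L>T^{0.58}$ we argue directly. As $|\vartheta_l|\leq CT$, Jensen's inequality gives $U_l(\phi)\geq\frac\lambda8\hat\phi(0)^4-CT^2$ and $\mathcal Z_l\geq e^{-CT^2}$. Because $T^2\leq L^{3.5}$, we obtain $\bP^l(|\bar X|\geq L)\leq\exp(-\frac\lambda8L^4+CL^{3.5})$.

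Summing over dyadic ranges shows that every moment of $\bar X$ is bounded uniformly in $l$. Together with Step 1, this proves part 2. Part 3 follows from $X_s=A_sX_{2T}+\tilde X_s$, from (F1), and from the bound on $\bar X$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $k\geq4$, let $t$ be sufficiently large, and let $t^7\leq T<\infty$. Then $|\delta_t|\leq Ct^{-1/2}$ on $\sB_t$. Moreover, the total variation distance between $\nu_t$ and the law of $X_t$ under $\bP^l$ is at most $Ct^{-1/2}$.
\end{lem}

\begin{proof}
By Proposition \ref{prop:disc}, the orders $j\leq4$ contribute $\lesssim t^{2.4}(t/T)^{1/2}\leq t^{-0.6}$ to $|\delta_t|$. The orders $5\leq j\leq k$ contribute $\lesssim t^{-0.8}$. This proves the first claim.

By \eqref{eq:key} and \eqref{eq:support}, $\nu_t$ is the law of $X_t$ under $\bP^l$ reweighted by
$$
\chi_t(X_t)\,e^{\delta_t(X_t)}\,\sigma(X_t)^{-1}\,\I_\sB(X_{2T})\,e^{-\int r^+}.
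$$
By Lemma \ref{lem:apriori}, this weight lies in $[0,1+Ct^{-1/2}]$. By \eqref{eq:support} and \eqref{eq:rsmall}, it is at least $1-Ct^{-1/2}$ on $\mathcal G_t$. So it is within $Ct^{-1/2}$ of $1$ in $L^1(\bP^l)$, which proves the second claim.
\end{proof}

\subsection{Simulation}

We use the following observation for all loops. Suppose that a loop has $N$ rounds, that $\{N\geq i\}$ is determined before round $i$, and that each round has conditional $L^q$ cost at most $A$. By Minkowski's inequality the total cost has $L^q$ norm at most
\begin{equation}\label{eq:loop}
A\sum_{i\geq1}\bP(N\geq i)^{1/q}.
\end{equation}

\begin{lem}\label{lem:samplers}
For all sufficiently large $T$, the procedure of Section \ref{sec:ising} returns an exact draw from $\pi_l(\cdot\,|\,\sB)$. The functions $V^l_s$, $W_s$ and $r_s$ can be evaluated at cost $\mathrm{poly}(T)$, and one can take $J=\mathrm{poly}(T)$. The procedure of Section \ref{sec:girsanov} returns an exact $\sigma(\psi)$-coin. Both procedures satisfy $\|\mathrm{Cost}\|_q\leq\mathrm{poly}(T)$ for every $q$, uniformly in $\psi$.
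\end{lem}

\begin{proof}
\emph{The Ising model.} Replace each multiple of $\iota$ in a rounded coupling by a path of two edges through a new spin. Give these edges the coupling $\kappa$ defined by $\cosh2\kappa=e^{2\iota}$. Summing out the new spins recovers the rounded model. We now have a zero-field ferromagnet with constant coupling, on a simple graph with $m\leq\mathrm{poly}(T)$ edges.

Consider the single-edge heat-bath chain for the associated random cluster model. It is monotone and has non-negative spectrum. Its off-diagonal transition probabilities dominate those of the chain in (F2), so its inverse spectral gap is at most $\mathrm{poly}(T)$. The smallest stationary probability is at least $e^{-\mathrm{poly}(T)}$. The monotone chains started from the two extreme states disagree with probability at most $m$ times the total variation distance between their laws. So they coalesce within $\mathrm{poly}(T)$ steps with probability at least $1/2$, independently over successive blocks of that length. Coupling from the past \cite{pw} therefore has $L^q$ cost $\mathrm{poly}(T)$. Giving the clusters independent signs produces the Ising sample.

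\emph{The rejection step.} Under \eqref{eq:ising}, the vector $y$ has weights proportional to $e^{-\mathcal H(y)}\prod_z\varrho(y_z)$, where
$$
\varrho(y_z)=\sqrt{\frac{\pi M}2}\;2^{-M}\binom{M}{(M+S_z)/2}\exp\Big(\frac{S_z^2}{2M}+\frac{y_z^4}{12}\Big).
$$
The rate function of a fair sign is $x^2/2+x^4/12+x^6/30+\cdots$, with non-negative coefficients. Chernoff's bound gives $\varrho\leq2\sqrt M$ everywhere. For $|y_z|\leq T^2$, Stirling's formula gives
$$
|\log\varrho(y_z)|\leq C(1+y_z^6)M^{-1/2}\leq CT^{-4}.
$$
Rounding changes the log-weight by an explicit function of $y$, of size at most $(T^3M)^{-1}$. On a cell whose centre satisfies $\max_z|y_z|\leq T^2$, $\mathcal H$ varies by at most $CT^9M^{-3/4}$. Thus $\epsilon$ can be computed at cost $\mathrm{poly}(T)$, and $|\epsilon|\leq C/T\leq1$ on these cells. They cover the rescaled set $\sB$.

We also have $\mathcal H(y)\geq\frac1{24}\max_zy_z^4-CT^4$. The other cells therefore have total weight at most
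$$
C\{2\sqrt M(M+1)\}^{T^3}\exp(-T^8/24+CT^4),
$$
which tends to $0$, while the weight of $y=0$ tends to $1$. So the central cells carry probability at least $1/2$. The accepted sample has law $\pi_l(\cdot\,|\,\sB)$, and the acceptance probability is at least $\pi_l(\sB)/(2e^2)$. Lemma \ref{lem:apriori} gives $\pi_l(\sB)\geq1/2$, and \eqref{eq:loop} bounds the cost.

\emph{The lattice potentials.} Let $\zeta$ be centred Gaussian with covariance $G^l_s$. Consider the formal power series in $u$ given by
$$
-\log\E\big[\exp\{-uV^l_{1,2T}(\phi+\zeta)-u^2V^l_{2,2T}(\phi+\zeta)\}\big].
$$
The expectation is annihilated by $\cL$, so the coefficients of this series are polynomials in $\phi$ which solve \eqref{eq:flow}. They have the same values at $s=2T$ as the $V^l_{j,s}$. The system is triangular in the order and the degree, so the coefficient of $u^j$ equals $V^l_{j,s}$ up to a constant.

For $j\leq4$ these polynomials have degree at most $10$ in $T^3$ variables. By Wick's formula, their coefficients and the $s$-derivatives of those coefficients have size $\mathrm{poly}(T)$ and can be computed at cost $\mathrm{poly}(T)$. The assertions about $W_s$, $r_s$ and $J$ follow, since $W_s$ vanishes when $\max_z|\phi(z)|>4T$.

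\emph{The coin.} By \eqref{eq:Q}, given $X_s=x$, the path on $[s,s']$ has density proportional to $\exp\{-W_{s'}(X_{s'})-\int_s^{s'}r_u(X_u)du\}$ with respect to the Gaussian law. Write $|\zeta|^2=\sum_z\zeta(z)^2$. The proposal has density proportional to $e^{J^2|\zeta|^2/2}$ with respect to the same law. Since $J|\zeta|\leq\frac12+\frac12J^2|\zeta|^2$, both tests use valid probabilities, and an accepted path has the required law.

We have $J^2\operatorname{tr}S\leq1/2$, so $J^2\E|\zeta|^2\leq1$ under the proposal. By Jensen's inequality the first test is passed with probability at least $e^{-2}$. The second is passed with probability at least $e^{-1}$. The numbers of intervals and of Poisson points have $L^q$ norms at most $\mathrm{poly}(T)$, and \eqref{eq:loop} completes the proof.
\end{proof}

\begin{lem}\label{lem:alg}
There is an absolute constant $\omega$ with the following property. For all $k\geq4$ and $q\geq2$, and all $t_0$ large enough in terms of $(\lambda,\vartheta,p_0,k,q)$, Algorithm 1 satisfies (A2--3) for every observable, with $\beta=0.8k-3$.
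\end{lem}

\begin{proof}
Put $K=4q$. Conditioning on $\sB$ in step 1 at most doubles any probability. Lemma \ref{lem:apriori} therefore gives $\|\varphi(\Psi_t)\|_K\leq C$.

\emph{The weight $Z$.} Condition on steps 1 and 2, with $\chi_t(\Psi_t)>0$. The variable $N_\sigma$ is geometric with mean $1/\sigma(\Psi_t)$. By \eqref{eq:support} and Lemma \ref{lem:apriori}, $\E|N_\sigma-1|^K\leq Ct^{-1/2}$. The $\hat\delta_i$ are independent with mean $\delta_t(\Psi_t)$. By Lemma \ref{lem:compare}, Proposition \ref{prop:disc} and Hoeffding's inequality, $\|\hat\delta_i\|_K\leq Ct^{-1/2}$. So $\hat e$ has mean $e^{\delta_t(\Psi_t)}$, and
$$
\E|\hat e-1|^K\leq\sum_{i\geq1}\frac{2^{i(K-1)}}{(i!)^K}(Ct^{-1/2})^{iK}\leq Ct^{-K/2}.
$$
By independence and \eqref{eq:key}, for every measurable $g$ which is bounded on $\sB_t$,
\begin{equation}\label{eq:Z}
\E[Z\,g(\Psi_t)]=\frac{\mu_t(g\,\I\{\chi_t>0\}\,e^{-V_t})}{\mathsf z\,\pi_l(\sB)}.
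\end{equation}
Also $\|Z\|_K\leq C$. By Lemma \ref{lem:apriori}, \eqref{eq:support} and \eqref{eq:rsmall}, we have $B\chi_t(\Psi_t)=1$ with probability at least $1-Ct^{-1/2}$. Hence $\|Z\chi_t(\Psi_t)-1\|_K\to0$ as $t\to\infty$. Choose $t_0$ so that this norm is at most $1/4$ for all $t\geq t_0$.

\emph{Normalization.} Let $\mathsf n=\E[Z\chi_t(\Psi_t)]=\mu_t(F_t)/\{\mathsf z\,\pi_l(\sB)\}$. Then $|1-\mathsf n|\leq1/4$, and
$$
\E[\Upsilon]=\sum_{i\geq0}(1-\mathsf n)^i=\frac1{\mathsf n},\qquad\E|\Upsilon|^K\leq\sum_{i\geq1}2^{i(K-1)}4^{-(i-1)K}<\infty.
$$
The variable $\Upsilon$ is independent of $(\Psi_t,Z,\hat d)$. The function $d_t$ vanishes where $\chi_t$ does, because $\rho'$ and $\rho''$ vanish at the zeros of $\rho$. So \eqref{eq:Z} and \eqref{eq:defect} give both identities in \eqref{eq:weighted}. We also get $\|w_t\|_K\leq C$.

\emph{The defect.} Where $\chi_t>0$, both $|\cL\chi_t|$ and $\|\dot\Sigma_t\nabla\chi_t\|_\infty$ are at most $\mathrm{poly}(t)$. By \eqref{eq:support}, both vanish if $\|\psi\|_\infty\leq t^{0.53}$. Proposition \ref{prop:disc} then gives
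$$
|\hat d|\leq Ct^{2-0.8k}+\mathrm{poly}(t)\,\I\{\|\Psi_t\|_\infty>t^{0.53}\}.
$$
By Lemma \ref{lem:apriori}, the probability of the last event decays faster than any power of $t$. Therefore
$$
\|h_t\|_{2q}\leq\|\Upsilon\|_{2q}\|Z\|_{4q}\|\hat d\|_{4q}\leq Ct^{2-0.8k}=Ct^{-1-\beta}.
$$

\emph{Cost.} The function $\chi_t$ and its derivatives involve only integrals of trigonometric polynomials of degree $\cO(t)$. These are computed exactly at cost $\mathrm{poly}(t)$. The lattice computations do not involve $k$, and by Lemma \ref{lem:samplers} their $L^q$ cost is $\mathrm{poly}(T)$, where $T\leq2t^7$. The order $k$ enters only through the estimators of Proposition \ref{prop:disc}, each of cost $Ct^3$. The variables $N_\sigma$, $n$ and $n'$ have geometric tails with ratio at most $1/2$. By \eqref{eq:loop}, the total $L^q$ cost is at most $Ct^\omega$ for an absolute constant $\omega$.
\end{proof}

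\begin{thebibliography}{99}

\bibitem{arv} {\sc Agapiou}, S., {\sc Roberts}, G.~O. \& {\sc Vollmer}, S. (2018). Unbiased Monte Carlo: Posterior estimation for intractable/infinite-dimensional models. \emph{Bernoulli}, {\bf 24}, 1726--1786.

\bibitem{am} {\sc Arnold}, P. \& {\sc Moore}, G.~D. (2001). Monte Carlo simulation of $O(2)$ $\phi^4$ field theory in three dimensions. \emph{Phys. Rev. E}, {\bf 64}, 066113.

\bibitem{bg} {\sc Barashkov}, N. \& {\sc Gubinelli}, M. (2021). The $\Phi^4_3$ measure via Girsanov's theorem. \emph{Electron. J. Probab.}, {\bf 26}. arXiv:2004.01513.

\bibitem{bd} {\sc Bauerschmidt}, R. \& {\sc Dagallier}, B. (2024). Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \emph{Comm. Pure Appl. Math.}, {\bf 77}, 2579--2612.

\bibitem{benf} {\sc Benfatto}, G., {\sc Cassandro}, M., {\sc Gallavotti}, G., {\sc Nicol\`o}, F., {\sc Olivieri}, E., {\sc Presutti}, E. \& {\sc Scacciatelli}, E. (1980). Ultraviolet stability in Euclidean scalar field theories. \emph{Comm. Math. Phys.}, {\bf 71}, 95--130.

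\bibitem{bpr} {\sc Beskos}, A., {\sc Papaspiliopoulos}, O. \& {\sc Roberts}, G.~O. (2006). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, {\bf 12}, 1077--1098.

\bibitem{bjl} {\sc Blanchet}, J., {\sc Jin}, J. \& {\sc Liu}, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

\bibitem{bfs} {\sc Brydges}, D.~C., {\sc Fr\"ohlich}, J. \& {\sc Sokal}, A.~D. (1983). A new proof of the existence and nontriviality of the continuum $\varphi^4_2$ and $\varphi^4_3$ quantum field theories. \emph{Comm. Math. Phys.}, {\bf 91}, 141--186.

\bibitem{bk} {\sc Brydges}, D.~C. \& {\sc Kennedy}, T. (1987). Mayer expansions and the Hamilton--Jacobi equation. \emph{J. Stat. Phys.}, {\bf 48}, 19--49.

\bibitem{duch} {\sc Duch}, P. (2025). Flow equation approach to singular stochastic PDEs. \emph{Probab. Math. Phys.}, {\bf 6}. arXiv:2109.11380.

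\bibitem{fss} {\sc Fr\"ohlich}, J., {\sc Simon}, B. \& {\sc Spencer}, T. (1976). Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.}, {\bf 50}, 79--95.

\bibitem{gelman} {\sc Gelman}, A. \& {\sc Meng}, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Stat. Sci.}, {\bf 13}, 163--185.

\bibitem{gj} {\sc Glimm}, J. \& {\sc Jaffe}, A. (1973). Positivity of the $\phi^4_3$ Hamiltonian. \emph{Fortschr. Phys.}, {\bf 21}, 327--376.

\bibitem{gh} {\sc Gubinelli}, M. \& {\sc Hofmanov\'a}, M. (2021). A PDE construction of the Euclidean $\Phi^4_3$ quantum field theory. \emph{Comm. Math. Phys.}, {\bf 384}, 1--75.

\bibitem{gm} {\sc Gubinelli}, M. \& {\sc Meyer}, S.-J. (2024). The FBSDE approach to sine-Gordon up to $6\pi$. arXiv preprint.

\bibitem{guo} {\sc Guo}, H. \& {\sc Jerrum}, M. (2018). Random cluster dynamics for the Ising model is rapidly mixing. \emph{Ann. Appl. Probab.}, {\bf 28}, 1292--1313. The bound (F2) is Lemma 6 of arXiv:1605.00139.

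\bibitem{hjlt} {\sc Heng}, J., {\sc Jasra}, A., {\sc Law}, K.~J.~H. \& {\sc Tarakanov}, A. (2021). On unbiased estimation for discretized models. arXiv:2102.12230.

\bibitem{jacob} {\sc Jacob}, P., {\sc O'Leary}, J. \& {\sc Atchad\'e}, Y. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Statist. Soc. Ser. B}, {\bf 82}, 543--600.

\bibitem{jms} {\sc Jansen}, K., {\sc M\"uller}, E.~H. \& {\sc Scheichl}, R. (2020). Multilevel Monte Carlo for quantum mechanics on a lattice. arXiv:2008.03090.

\bibitem{lyne} {\sc Lyne}, A.-M., {\sc Girolami}, M., {\sc Atchad\'e}, Y., {\sc Strathmann}, H. \& {\sc Simpson}, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Stat. Sci.}, {\bf 30}, 443--467.

\bibitem{mcl} {\sc McLeish}, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Meth. Appl.}, {\bf 17}, 301--315.

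\bibitem{park} {\sc Park}, Y.~M. (1975). Lattice approximation of the $(\lambda\phi^4-\mu\phi)_3$ field theory in a finite volume. \emph{J. Math. Phys.}, {\bf 16}, 1065--1075.

\bibitem{pol} {\sc Polchinski}, J. (1984). Renormalization and effective Lagrangians. \emph{Nucl. Phys. B}, {\bf 231}, 269--295.

\bibitem{pw} {\sc Propp}, J.~G. \& {\sc Wilson}, D.~B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Struct. Alg.}, {\bf 9}, 223--252.

\bibitem{rhee} {\sc Rhee}, C.~H. \& {\sc Glynn}, P. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Op. Res.}, {\bf 63}, 1026--1043.

\bibitem{sg} {\sc Simon}, B. \& {\sc Griffiths}, R.~B. (1973). The $(\phi^4)_2$ field theory as a classical Ising model. \emph{Comm. Math. Phys.}, {\bf 33}, 145--164.

\bibitem{singha} {\sc Singha}, A., {\sc Kauffmann}, J., {\sc Cellini}, E., {\sc Jansen}, K. \& {\sc Nakajima}, S. (2026). Scalable generative sampling and multilevel estimation for lattice field theories near criticality. arXiv:2604.10209.

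\bibitem{sym} {\sc Symanzik}, K. (1983). Continuum limit and improved action in lattice theories. I. Principles and $\phi^4$ theory. \emph{Nucl. Phys. B}, {\bf 226}, 187--204.

\end{thebibliography}
\end{document}
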